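\documentclass[11pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\large \bf Stabilization and tracking over an unknown memoryless
channel\\ with a little noiseless supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control loop often has to be designed before the statistics of its
communication link are known. This paper considers an unknown memoryless
channel with finite alphabets, helped by one noiseless bit every $k$ steps.
The designer may ask for a different bounded moment under each possible
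channel. A single-letter condition decides, apart from its boundary case,
which sets of requests one design can satisfy together. With bounded
disturbances, it covers the stabilization of every controllable and
observable linear plant and the tracking of every $C^1$ nonlinear system in
a compact trapping region.

As a consequence, if there are $m$ input letters, one design bounds the
moment $\eta/m$ on every channel on which a tailor-made design with a lower
rate of noiseless bits can bound the moment $\eta$. In general the divisor
$m$ cannot be reduced, and without the noiseless bits no finite divisor works.
\end{abstract}

\section{Introduction}

Over a noiseless link, the communication that a control loop needs is
measured by a rate. For a linear plant this is the sum of the logarithms of
the unstable eigenvalues \cite{TatikondaMitter,NairEvans}. For nonlinear
dynamics, Matveev and Pogromsky identified the restoration entropy as the
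rate needed to keep an estimation error proportional to its initial size
\cite{MatveevPogromsky}. Kawan and Y\"uksel gave entropy bounds on the
Shannon capacity needed for several other estimation objectives
\cite{KawanYuksel}.

Over a noisy link, rare stretches of bad luck decide which moments of the
error are finite. Sahai and Mitter reduced this question to anytime
communication with feedback \cite{PartI}, and reduced the vector case to an
anytime capacity region \cite{PartII}. These reductions do not by themselves
give formulas. For links with a random rate, Minero et al.\ obtained
necessary and sufficient conditions that agree for scalar plants and leave a
gap for general vector plants \cite{Minero}.

The starting point here is Sahai's paper \cite{Source}, which builds on
\cite{Focusing}. It adds an arbitrarily slow stream of noiseless bits to a
known symmetric channel. A scalar plant with gain $\lambda$ then has a
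bounded $\eta$-th moment whenever $\eta\ln\lambda$ is below the Gallager
function
\begin{equation}\label{eqn:gallager}
E_0(\eta)=\max_q\,-\ln\sum_b\Big[\sum_a q(a)P(b|a)^{\frac1{1+\eta}}\Big]^{1+\eta}.
\end{equation}
In that scheme the noiseless bits tell the controller when it has decoded
correctly. The controller therefore does not need a channel model to decide
whether to trust a message. This raises the question of how much is lost if
there is no model at all.

In communication, feedback makes an unknown channel cheap to learn. Its
capacity can be reached by training \cite{Wolfowitz}, and Lomnitz and Feder
reach the capacity of the time-averaged channel by adapting the input
distribution online \cite{LomnitzFeder}. Reliability is more delicate.
Tchamkerten and Telatar showed that the best variable-length exponent can be
attained universally on some families and not on others
\cite{TchamkertenTelatar}. Mahajan and Tatikonda gave inner bounds on the
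resulting region of exponents \cite{MahajanTatikonda}, and Yavas has
recently added a choice among unknown channels \cite{Yavas}. These
variable-length results constrain the mean delay, whereas an unstable plant
is sensitive to the tail of the delay. Universal decoders for anytime codes
were studied by Draper and Sahai \cite{DraperSahai}.

This paper determines, up to its boundary, the whole region of moments that
one supervised design can bound on an arbitrary family of finite-alphabet
memoryless channels. The plant may be a vector linear system or a nonlinear
one. Even for one known channel the answer has an unexpected feature: there
is a constraint for every \emph{real} dimension between $1$ and that of the
state, and the fractional ones can be decisive. For the family of all
channels, the answer shows that the worst-case price of ignorance is a
factor in the moment equal to the size of the input alphabet.

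Section~\ref{sec:preliminaries} describes the models.
Section~\ref{sec:main} states and proves the characterization, and
Section~\ref{sec:consequences} evaluates it for one channel and for all
channels. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:preliminaries}

Logarithms are natural unless marked, $|\cdot|$ is the Euclidean norm, and
$\|R\|_\eta=(E|R|^\eta)^{1/\eta}$. The state $X_t$ lies in $\real^d$. Two
kinds of plant are treated together.

The \emph{linear plant} is
\begin{equation}\label{eqn:linear}
X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+V_t,\qquad X_0=0,
\end{equation}
with $(A,B)$ controllable, $(A,C)$ observable, and $|W_t|,|V_t|\le\Omega$
for a known $\Omega>0$. The observer sees $Y_t$, the controller chooses
$U_t$, and the error is $e_t=X_t$.

The \emph{nonlinear plant} is
\begin{equation}\label{eqn:nonlinear}
X_{t+1}=f(X_t)+W_t,\qquad |W_t|\le\Omega .
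\end{equation}
Here $f:\real^d\to\real^d$ is $C^1$ and maps a nonempty compact set $\cK$
into its interior. Both ends know $X_0\in\cK$ and $\Omega\in(0,\Omega_0]$,
where $\Omega_0$ is small enough that the state cannot leave $\cK$. The
controller chooses the position $Z_t\in\real^d$ of a follower, and the error
is $e_t=X_t-Z_t$. The observer measures $X_t$ and $Z_{t-1}$, each to within
$\Omega$.

At each step the observer sends a letter from an alphabet of size $m\ge2$
through a discrete memoryless channel $P$. The controller receives a letter
from a finite alphabet $\cB$. There is no separate return link.

\begin{definition}[\cite{Source}]
The channel is \emph{$\frac1k$-fortified} if the observer can also send one
error-free bit every $k$ steps. Write $r=(\ln2)/k$.
\end{definition}

\begin{definition}
A \emph{design} is a causal observer and controller. It is
\emph{$\eta$-stable over $P$} if $\|e_t\|_\eta\le K\Omega$ for some $K$, all
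$t$, and all admissible sequences of disturbances and measurement errors.
For (\ref{eqn:nonlinear}), the same $K$ must serve for all $X_0$ and all
$\Omega\le\Omega_0$.

A \emph{specification} $\cS$ is any nonempty set of pairs $(P,\eta)$ with
$0<\eta<\infty$. A design \emph{meets} $\cS$ if, without being told the
channel, it is $\eta$-stable over $P$ for every $(P,\eta)\in\cS$.
\end{definition}

For a matrix $M$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, put
\[
L_j(M)=\sum_{i\le j}\ln^+\sigma_i=\max_{0\le i\le j}\ln\|\wedge^iM\|,
\qquad 1\le j\le d .
\]
Each $L_j$ is continuous, and $L_j(MM')\le L_j(M)+L_j(M')$. The plant enters
the results only through a set $\cH$ of \emph{spectra} $h=(h_1,\dots,h_d)$.
\begin{itemize}
\item For (\ref{eqn:linear}) there is one spectrum,
$h_j=\lim_n L_j(A^n)/n=\sum_{i\le j}\ln^+|\lambda_i|$, with the eigenvalues
ordered by decreasing modulus.
\item For (\ref{eqn:nonlinear}) there is one spectrum $h^\mu$ for each
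ergodic invariant measure $\mu$ on $\cK$. The entry $h^\mu_j$ is the
$\mu$-almost sure limit of $L_j(Df^n(x))/n$. It is the sum of the positive
parts of the top $j$ Lyapunov exponents.
\end{itemize}

For an input distribution $q$ and a channel $G$, let $I(q,G)$ be the mutual
information. Let $D(G\|P|q)=\sum_aq(a)D(G(\cdot|a)\|P(\cdot|a))$, with
$0\cdot\infty=0$. Each triple $(P,\eta,j)$ defines a \emph{payoff}
\[
\phi(q,G)=I(q,G)+\frac j\eta\,D(G\|P|q).
\]

\begin{definition}
The \emph{margin} of $\cS$ is $\Gamma(\cS)=\inf_{h\in\cH}\Gamma(h,\cS)$, where
\begin{equation}\label{eqn:margin}
\Gamma(h,\cS)=\inf_G\ \sup_q\ \inf_{(P,\eta)\in\cS}\ \min_{1\le j\le d}
\Big[I(q,G)+\frac j\eta D(G\|P|q)-h_j\Big]
\end{equation}
and $G$ ranges over all channels on the given alphabets.
\end{definition}

To read (\ref{eqn:margin}), imagine that the link behaves like $G$ for a long
time. It then delivers $I(q,G)$ per step, and the shortfall is shared among
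the $j$ fastest directions of the plant. The divergence measures how unlikely
the episode is. The design can adapt $q$ to $G$, but it cannot tell which $P$
is misbehaving.

Taking $G=P$ and $j=d$ shows that for $0\le h_1\le\dots\le h_d$ and any $P$
appearing in $\cS$,
\begin{equation}\label{eqn:cap}
\Gamma(h,\cS)+h_d\le \mathrm{Cap}(P)\le\ln m ,
\end{equation}
where $\mathrm{Cap}$ is Shannon capacity.

\begin{lemma}\label{lem:payoff}
Every payoff takes values in $[0,\infty]$, is concave in $q$, and is convex
in $G$. Let $0<\gamma<1$ and let $H$ be the binary entropy.
\begin{itemize}
\item[a.] If $q'\ge(1-\gamma)q$ entrywise, then
$\phi(q',G)\ge(1-\gamma)\phi(q,G)$.
\item[b.] If $G'\ge(1-\gamma)G$ entrywise, then
$\phi(q,G')\ge(1-\gamma)\phi(q,G)-(1+j/\eta)H(\gamma)$.
\end{itemize}
\end{lemma}
{\em Proof:} The first sentence is standard. It gives (a) because
$q'=(1-\gamma)q+\gamma q''$ for a distribution $q''$. For (b), write
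$G'=(1-\gamma)G+\gamma G''$. The entropy of a mixture exceeds the average of
the entropies by at most $H(\gamma)$. Hence
$D(G'\|Q|q)\ge(1-\gamma)D(G\|Q|q)-H(\gamma)$ for every channel $Q$. Use this
once with $Q=P$, and once with every row of $Q$ equal to the output law
$qG'$. In the second case the left side is $I(q,G')$, and
$D(G\|Q|q)\ge I(q,G)$. \hfill$\Box$

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider either plant of Section~\ref{sec:preliminaries}, any specification
$\cS$, and $\frac1k$-fortification with $1\le k<\infty$.
\begin{itemize}
\item[a.] If $\Gamma(\cS)+r>0$, a deterministic design meets $\cS$. One
constant $K$ serves for all $(P,\eta)\in\cS$.
\item[b.] If $\Gamma(\cS)+r<0$, no design meets $\cS$, even with common
randomness and with the channel outputs fed back to the observer. This part
also holds without fortification, with $r=0$.
\end{itemize}
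\end{theorem}
{\em Proof:} Part (b) is a change of measure in the manner of Haroutunian
\cite{Haroutunian}, and is proved first. The design for (a) has three
ingredients.
\begin{itemize}
\item The two ends forecast the \emph{empirical} channel of the next block
and choose the input composition accordingly. The forecasts are those of
Kakade and Foster \cite{KakadeFoster}, which are calibrated on every
sequence, however improbable. The use of calibration to meet many constraints
at once, in Blackwell's sense \cite{Blackwell}, follows \cite{Perchet}.
\item The noiseless link announces the joint type of each block. Ahlswede's
list reduction \cite{Ahlswede} then turns the empirical mutual information
into error-free bits.
\item These bits refine the state in order of urgency. The channel outputs
return to the observer through the ``dance'' of \cite{PartI,Source}.
\end{itemize}

\subsection{What no design can avoid}

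Suppose a design meets $\cS$. Fix $h\in\cH$, a channel $G$, and
$0<\gamma<\frac12$. For each $n$, run the system over times $0,\dots,n-1$
with $W_0=\Omega\xi$, where $\xi$ is uniform on the unit ball. All other
disturbances and measurement errors are zero.

For the linear plant put $M_n=A^{n-2}$. For the nonlinear plant, with
$h=h^\mu$, choose $X_0$ so that $x=f(X_0)$ attains the limits defining
$h^\mu$. Put $M_n=Df^{n-2}(x)$, and take $\Omega=\Omega_n$ so small that
$|f^{n-2}(x+\Omega\xi)-f^{n-2}(x)-\Omega M_n\xi|\le\Omega$ for all $|\xi|\le1$.

Let $F$ consist of the channel outputs, the noiseless bits, and all the
design's random seeds. In both cases $L_j(M_n)/n\to h_j$, and
$e_{n-1}/\Omega$ is within distance $1$ of $R_n=M_n\xi-\zeta$ for some
function $\zeta$ of $F$. Hence $E_P(1+|R_n|)^\eta$ is bounded in $n$ for each
$(P,\eta)\in\cS$.

Now run the same experiment over $G$, and let $q_n$ be the time average of the
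input laws. The usual bound for channels with feedback gives
\begin{equation}\label{eqn:info}
I(\xi;F)\le nI(q_n,G)+nr+\ln2 .
\end{equation}
By the chain rule, the divergence of the experiment over $G$ from the one
over $P$ is $nD(G\|P|q_n)$. The variational inequality for divergence then gives
\begin{equation}\label{eqn:dv}
\eta\,E_G\ln(1+|R_n|)\le nD(G\|P|q_n)+\ln E_P(1+|R_n|)^\eta .
\end{equation}

Fix $j$, and let $i\le j$ be the number of the first $j$ singular values of
$M_n$ that exceed $1$. Suppose $i\ge1$, and let $\Pi$ project onto the first
$i$ left singular vectors. By rotation invariance, $\Pi M_n\xi$ has
differential entropy $L_j(M_n)+O(1)$. Conditioning on $F$ lowers this by at
most $I(\xi;F)$. The conditional entropy is at most the entropy of $\Pi R_n$.
Comparison with the density proportional to $(1+|y|)^{-(1+\gamma)i}$ bounds
the latter by $(1+\gamma)j\,E_G\ln(1+|R_n|)+O(1)$. With (\ref{eqn:info}) and
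(\ref{eqn:dv}),
\[
L_j(M_n)\le nr+n(1+\gamma)\phi(q_n,G)+O(1).
\]
This is trivially true if $i=0$. The last term may depend on $\gamma,P,\eta$,
but is bounded in $n$.

Pass to a subsequence along which $q_n\to\bar q$. Let $q'$ be the mixture of
$\bar q$ and the uniform distribution with weights $1-\gamma$ and $\gamma$.
Eventually $q'\ge(1-\gamma)q_n$, so Lemma~\ref{lem:payoff}a gives
\[
\phi(q',G)\ge\tfrac{1-\gamma}{1+\gamma}(h_j-r)^+\ge h_j-r-2\gamma h_d .
\]
The same $q'$ works for every $(P,\eta,j)$. Since $\gamma$, $G$ and $h$ were
arbitrary, $\Gamma(\cS)\ge-r$. This proves (b).

\subsection{Choosing inputs by calibrated forecasts}

In this subsection and the next, $h$ is any vector with
$0\le h_1\le\dots\le h_d$. The first step removes very small moments.

\begin{lemma}\label{lem:floor}
For each $\epsilon>0$ there is $\eta_0\in(0,1]$ such that replacing every
$\eta$ in $\cS$ by $\max(\eta,\eta_0)$ lowers $\Gamma=\Gamma(h,\cS)$ by at
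most $\epsilon$.
\end{lemma}
{\em Proof:} If $\mathrm{Cap}(G)\ge\Gamma+h_d-\epsilon$, a capacity-achieving
$q$ makes every payoff at least $h_j+\Gamma-\epsilon$, whatever the moments.

Consider any other $G$. By (\ref{eqn:cap}), uniform continuity of capacity,
and Pinsker's inequality, $\max_aD(G(\cdot|a)\|P(\cdot|a))\ge\tau$ for every
$P$ in $\cS$. Here $\tau>0$ depends only on $\epsilon$ and the alphabets.
Take $q$ for which all the original payoffs are at least
$h_j+\Gamma-\epsilon/2$. Mix in the uniform distribution with a fixed weight
$\gamma\in(0,1)$ such that $\gamma\ln m\le\epsilon/2$. By
Lemma~\ref{lem:payoff}a and (\ref{eqn:cap}), the payoffs of unchanged pairs
stay at least $h_j+\Gamma-\epsilon$. Those of changed pairs are at least
$\gamma\tau/(m\eta_0)$. This exceeds $\ln m\ge h_j+\Gamma$ when $\eta_0$ is
small. \hfill$\Box$

\begin{lemma}\label{lem:forecast}
Suppose that all moments in $\cS$ are at least $\eta_0$, and that
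$\Gamma(h,\cS)+r>5\epsilon>0$. For every large $N$ there is a deterministic
rule that chooses an $N$-type $q_i$ with no zero entries from
$G_1,\dots,G_{i-1}$ and has the following property. For all large $J$,
simultaneously for all sequences of channels $G_1,\dots,G_J$, all
$(P,\eta)\in\cS$ and all $j$,
\begin{equation}\label{eqn:forecast}
\sum_{i=1}^J\phi(q_i,G_i)\ge J(h_j-r+3\epsilon).
\end{equation}
\end{lemma}
{\em Proof:} For each $G$, choose $q(G)$ for which all payoffs are at least
$h_j-r+5\epsilon$. Choose $\gamma$ so small that
$(1-\gamma)^2y-(1+d/\eta_0)H(\gamma)\ge y-\epsilon$ for
$0\le y\le h_d+5\epsilon$. Let $2\tau(G)$ be $\gamma$ times the smallest
positive entry of $G$.

Regard channels as Euclidean vectors. If $|G'-G|\le2\tau(G)$, then
$G'\ge(1-\gamma)G$. Lemma~\ref{lem:payoff}b and nonnegativity then give
\begin{equation}\label{eqn:local}
(1-\gamma)\phi(q(G),G')\ge c_j,\qquad c_j=(h_j-r+4\epsilon)^+ .
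\end{equation}
Finitely many open balls, with centers $G^l$ and radii $\tau_l=\tau(G^l)$,
cover the set of channels. Let $\{\psi_l\}$ be a continuous partition of
unity subordinate to them, and put $q^l=q(G^l)$.

The forecasts $F_i$ are channels, defined recursively. Let
\[
S_l(i)=\sum_{i'\le i}\psi_l(F_{i'})(G_{i'}-F_{i'}),\qquad
v_i(F)=\sum_l\psi_l(F)S_l(i-1).
\]
The map sending $F$ to the channel nearest to $F+v_i(F)$ is continuous. Let
$F_i$ be a fixed point, which exists by Brouwer's theorem. Then
$\langle v_i(F_i),G-F_i\rangle\le0$ for every channel $G$. Expanding the
squares shows that $\sum_l|S_l|^2$ grows in round $i$ by at most
$|G_i-F_i|^2\le2m$. Therefore $|S_l(J)|\le\sqrt{2mJ}$.

For $N\ge m/\gamma$, choose an $N$-type $q_i$ with no zero entries such that
$q_i\ge(1-\gamma)\sum_l\psi_l(F_i)q^l$.

Put $n_l=\sum_{i\le J}\psi_l(F_i)$, and call $l$ \emph{heavy} if
$n_l\ge\sqrt{2mJ}/\tau_l$. For heavy $l$, let $\bar G^l$ be the average of
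the $G_i$ with weights $\psi_l(F_i)/n_l$. It is within $\tau_l$ of the same
average of the $F_i$, and so within $2\tau_l$ of $G^l$.
Lemma~\ref{lem:payoff}a, concavity in $q$, convexity in $G$, and
(\ref{eqn:local}) give
\[
\sum_i\phi(q_i,G_i)\ge(1-\gamma)\sum_l\sum_i\psi_l(F_i)\phi(q^l,G_i)
\ge(1-\gamma)\sum_{l\ \mathrm{heavy}}n_l\,\phi(q^l,\bar G^l)
\ge c_j\Big(J-\sqrt{2mJ}\sum_l\tau_l^{-1}\Big).
\]
This implies (\ref{eqn:forecast}) for large $J$. \hfill$\Box$

\subsection{Supervision by announcing joint types}

Assume for now that the controller can report a block of $N$ channel outputs
to the observer during a pause of $d+1$ steps. The next two subsections
provide these reports.

\begin{lemma}\label{lem:epoch}
Suppose $\Gamma(h,\cS)+r>0$. There are $\epsilon>0$, $\eta_0\in(0,1]$ and a
block length $N$ for which the following holds for all large $T$. Let both
ends know a matrix $M$ with $L_j(M)\le T(h_j+\epsilon)$ for all $j$. Let the
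observer know a vector $v$ with $|v|\le1$. A deterministic $T$-step protocol
leaves both ends with a vector $\hat v\in[-1,1]^d$ and a number $\rho$ such
that $|M(v-\hat v)|\le\rho$ always. For every $(P,\eta)\in\cS$ and every $v$,
under $P$,
\begin{equation}\label{eqn:contract}
\|\rho\|_{\max(\eta,\eta_0)}\le2\sqrt d\,e^{-\epsilon T/(2d)} .
\end{equation}
\end{lemma}
{\em Proof:} By Lemma~\ref{lem:floor}, we may assume that all moments are at
least $\eta_0$ and that $\Gamma(h,\cS)+r>5\epsilon$.

\emph{The bit string.} In the right singular basis of $M$, the vector $v$
lies in $[-1,1]^d$; the cube in the statement refers to this basis. Bisect
the cube repeatedly and record which half contains $v$. If coordinate $i$ has
been bisected $n_i$ times so far, always choose a coordinate that maximizes
$\sigma_i2^{-n_i}$. After $s$ bits, let $\nu$ be this maximum and let
$\hat v$ be the center of the current cell. Then $|M(v-\hat v)|\le\sqrt d\,\nu$.

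The maximum never increases, so every coordinate that has been bisected has
$\sigma_i2^{-n_i}\ge\nu/2$. If there are $j\ge1$ such coordinates,
multiplying gives $(\nu/2)^j\le e^{L_j(M)}2^{-s}$. If there are none, then
$\nu=\sigma_1$. So we may take
\begin{equation}\label{eqn:rho}
\rho=2\sqrt d\,\max_j\exp\frac{L_j(M)-s\ln2}{j}.
\end{equation}

\emph{The protocol.} Both ends keep the same list of binary strings of a
common length. One of them is a prefix of the true string. The list starts
with the empty string alone. Round $i$ goes as follows.
\begin{itemize}
\item[1.] While the list has fewer than $(2m)^N$ entries, replace each entry
by its two one-bit extensions. The size stays below $2(2m)^N$.
\item[2.] Obtain $q_i$ from Lemma~\ref{lem:forecast}. A codeword is an input
sequence of type $q_i$ together with $\lfloor N/k\rfloor$ noiseless bits.
Assign the codewords cyclically to the entries. Send the codeword of the true
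entry, which takes $N$ steps.
\item[3.] The controller reports the $N$ outputs.
\item[4.] The observer sends the empirical channel $G_i$ of the block over
the noiseless link. Both ends delete every entry whose codeword disagrees
with the noiseless bits of step 2 or with this joint type.
\end{itemize}
Noisy outputs outside step 2 are ignored. A round takes
$N'=N+d+1+k\lceil m|\cB|\log_2(N+1)\rceil$ steps. After the last round, the
position of the true entry is sent over the noiseless link. This takes a time
that does not depend on $T$. Use as many rounds $J$ as fit, so that
$J/T\to1/N'$. Let $s$ be the final length of the strings.

\emph{The number of bits delivered.} Let $H_i$ be the entropy of $q_i$. There
are at least $(N+1)^{-m}e^{NH_i}$ sequences of type $q_i$. At most
$e^{N(H_i-I(q_i,G_i))}$ of them have the announced joint type with the
outputs \cite{CsiszarKorner}. There are no more codewords than entries, so no
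codeword carries more than twice its share of the list. Also
$2^{\lfloor N/k\rfloor}\ge e^{Nr}/2$. Step 4 therefore keeps at most a fraction
$4(N+1)^me^{-N(I(q_i,G_i)+r)}$ of the list. The list is doubled $s$ times in
all and is never empty, so
\[
s\ln2\ge N\sum_i\big(I(q_i,G_i)+r\big)-J\ln\big(4(N+1)^m\big).
\]
Fix $N$ so large that Lemma~\ref{lem:forecast} applies and, for all $j$,
\[
N(h_j+3\epsilon)-\ln\big(4(N+1)^m\big)>N'(h_j+2\epsilon),\qquad
\frac{m|\cB|\ln(N+1)}{N\eta_0}\le\frac{\epsilon}{2d}.
\]
Put $D_P=N\sum_iD(G_i\|P|q_i)$. For large $T$, (\ref{eqn:forecast}) gives
$s\ln2+jD_P/\eta\ge T(h_j+2\epsilon)$ on every sample path. Then
(\ref{eqn:rho}) gives
\[
\rho\le2\sqrt d\,\exp\big(D_P/\eta-\epsilon T/d\big).
\]

\emph{The moment.} Given the past, the empirical channel of round $i$ equals
$G$ with probability at most $e^{-ND(G\|P|q_i)}$. It has at most
$(N+1)^{m|\cB|}$ possible values \cite{CsiszarKorner}. Hence
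$E_Pe^{D_P}\le(N+1)^{m|\cB|J}$. Since $J\le T/N$ and $\eta\ge\eta_0$, the
bound (\ref{eqn:contract}) follows. \hfill$\Box$

\medskip
The lemma will be iterated as follows. Suppose
$0\le\Lambda_{i+1}\le\rho_i\Lambda_i+K\Omega$. Suppose also that, given a
past which determines $\Lambda_i$, the $\eta'$-norm of $\rho_i$ is at most
$\beta<1$, where $\eta'=\max(\eta,\eta_0)$. Raise the inequality to the power
$\eta_0\le1$ and apply Minkowski's inequality in $L^{\eta'/\eta_0}$. This gives
\begin{equation}\label{eqn:recursion}
\|\Lambda_{i+1}\|_{\eta'}^{\eta_0}\le
\beta^{\eta_0}\|\Lambda_i\|_{\eta'}^{\eta_0}+(K\Omega)^{\eta_0}.
\end{equation}
So if $\Lambda_0=\Omega$, then $\|\Lambda_i\|_\eta/\Omega$ is bounded
uniformly in $i$, $P$ and $\eta$. Below, $K$ denotes constants that may
depend on $T$, but not on the channel, the moment, $\Omega$ or $X_0$.

\subsection{Closing the loop around a linear plant}

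By observability, an observer that knows all earlier controls can estimate
the state to within $c\Omega$, where $c$ depends only on the plant. There are
also a vector $u$ and an index $i<d$ with $CA^iBu\ne0$.

To report the output block numbered $\ell\in\{1,\dots,|\cB|^N\}$, the
controller applies $U_t=\ell c'\Omega u$ and then $d$ zeros. The observer's
zero-input prediction of $Y_{t+i+1}$ is off by
$\ell c'\Omega CA^iBu+O(\Omega)$. For a large constant $c'$ this reveals
$\ell$, and so the observer again knows all the controls.

Divide time into epochs of $T+d$ steps. At the start of an epoch both ends
know a bound $\Delta$ on $|X|$, initially $\Omega$. The observer projects its
estimate onto the ball of radius $\Delta$ and calls the result $\Delta v$.
The projection does not increase its error.

Apply Lemma~\ref{lem:epoch} with $M=A^{T+d}$, which is allowed for large $T$.
During those $T$ steps the only controls are the reports. By controllability,
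the last $d$ controls can add $-\Delta M\hat v$ to the final state, and the
observer can compute them. The reports, the disturbances and the estimation
error contribute at most $K\Omega$. The next bound is therefore
$\rho\Delta+K\Omega$, and $|X_t|\le K(\Delta+\Omega)$ throughout the epoch.

Choose $T$ so that the right side of (\ref{eqn:contract}) is at most
$\frac12$. That bound holds for every $v$, so it holds given the past. Now
(\ref{eqn:recursion}) proves (a) for the linear plant.

\subsection{Following a nonlinear plant}

We use the semi-uniform subadditive ergodic theorem
\cite{Schreiber,SturmanStark}. Let $f$ be a continuous map of a compact
metric space, and let $g_n$ be continuous functions with
$g_{n+n'}\le g_n+g_{n'}\circ f^n$. Then
\begin{equation}\label{eqn:semiuniform}
\lim_n\frac1n\max_xg_n(x)=\sup_{\mu\ \mathrm{ergodic}}\ \lim_n\frac1n\int g_n\,d\mu .
\end{equation}

\paragraph{One epoch length serves every point}
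Write $\Gamma(\cS)+r=3\alpha>0$. Formula (\ref{eqn:margin}) defines a finite,
nonincreasing function of $h\in\real^d$. It is concave, because the bracket
is jointly concave in $(q,h)$. The vectors $L(Df^T(x))/T$, for $x\in\cK$ and
$T\ge1$, lie in a compact set $Q$ of nonnegative nondecreasing vectors.

Choose finitely many affine majorants $c-\langle p,h\rangle$ of
$\Gamma(h,\cS)$ whose minimum is at most $\Gamma(h,\cS)+\alpha$ on $Q$.
Monotonicity forces $p\ge0$, so $g_n=\langle p,L(Df^n)\rangle$ is
subadditive. Moreover $\langle p,h^\mu\rangle\le c-\Gamma(\cS)$ for every
ergodic $\mu$. By (\ref{eqn:semiuniform}), for all large $T$ and all
$x\in\cK$, the vector $L(Df^T(x))/T$ lies in the compact set
\[
Q'=\{h\in Q:\Gamma(h,\cS)+r\ge\alpha\}.
\]

Lemma~\ref{lem:epoch} applies at each $h\in Q'$, and its hypothesis on
$L(M)/T$ holds on a neighborhood of $h$. Take a finite subcover. Let $\eta_0$
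be the least of its values of $\eta_0$, and put $\theta=2^{-2-1/\eta_0}$. Fix
$T$ so large that every $M=Df^T(z)$, $z\in\cK$, has a protocol with
$\|\rho\|_{\eta'}\le\theta$. Then fix $\Delta_*>0$ such that
\[
|f^T(z+w)-f^T(z)-Df^T(z)w|\le\theta|w|
\qquad\text{for } z\in\cK,\ |w|\le\Delta_* .
\]

\paragraph{The epochs}
At the start of an epoch both ends know $z\in\cK$ and $\Delta$ with
$|X-z|\le\Delta$. Initially $z=X_0$ and $\Delta=\Omega$. The follower moves
along the orbit of $z$. To report block $\ell$, it leaves that orbit for one
step by $3\ell\Omega$ in a fixed direction. The observer reads $\ell$ without
error.

If $\Delta\le\Delta_*$, the epoch lasts $T$ steps. The observer projects its
measurement of $X-z$ onto the ball of radius $\Delta$, calls the result
$\Delta v$, and runs the protocol for $M=Df^T(z)$. Since $f$ is Lipschitz on
$\cK$, the point $f^T(z)+\Delta M\hat v$ is within
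$(\rho+\theta)\Delta+K\Omega$ of the new state. Let the new $z$ be a nearest
point of $\cK$. The new bound is $2(\rho+\theta)\Delta+K\Omega$, and the
choice of $\theta$ gives $\|2(\rho+\theta)\|_{\eta'}\le\frac12$.

If $\Delta>\Delta_*$, only the noiseless link is used. Fix a finite
$\Delta_*/2$-net in $\cK$, and an integer $n\ge1$ such that $nT$ steps suffice
to name one of its points. The observer moves its measurement to a nearest
point of $\cK$, applies $f^{nT}$, and names a nearest point of the net. After
$nT$ steps this point is the new $z$, and $\Delta/2+K\Omega$ is a valid new bound.

Finally, cut time into slots of $T$ steps. Let $\Lambda_i=\Delta$ when slot
$i$ begins an epoch. Inside an epoch of the second kind, let $\Lambda_i$
shrink by the factor $2^{-1/n}$ per slot. Then (\ref{eqn:recursion}) applies
with $\beta=2^{-1/n}$, and $|e_t|\le K(\Lambda_i+\Omega)$ throughout slot $i$.
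This completes the proof of Theorem~\ref{thm:main}. \hfill$\Box$

\section{One Channel and All Channels}\label{sec:consequences}

\subsection{A known channel}

Extend each spectrum to a function $h(\kappa)$ on $[1,d]$ by linear
interpolation. This function is concave.

\begin{corollary}\label{cor:known}
For either plant and any channel $P$, with $E_0$ as in (\ref{eqn:gallager}),
\[
\Gamma(\{(P,\eta)\})=\inf_{1\le\kappa\le d}
\Big[\frac\kappa\eta E_0\Big(\frac\eta\kappa\Big)-\sup_{h\in\cH}h(\kappa)\Big].
\]
\end{corollary}
{\em Proof:} Only channels $G$ that vanish wherever $P$ does matter in
(\ref{eqn:margin}), and on these the payoffs are continuous. The minimax
theorem replaces $\max_q\min_j$ by a minimum over distributions of $j$
followed by $\max_q$. Among distributions with mean $\kappa$, the largest
average of $h_j$ is $h(\kappa)$.

It remains to evaluate $\min_G\max_q[I(q,G)+D(G\|P|q)/\varrho]$ at
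$\varrho=\eta/\kappa$. Exchange the order once more, and use the classical
identity $\max_q\min_G[\varrho I(q,G)+D(G\|P|q)]=E_0(\varrho)$
\cite{CsiszarKorner}. \hfill$\Box$

\medskip
For a scalar linear plant this is the threshold of \cite{Source}, without the
symmetry assumption.

For $d>1$, checking integer $\kappa$ is not enough. Take $\eta=2$ and
eigenvalues $2^{14}$ and $2^5$. Let the channel have $2^{15}$ letters that
always arrive intact, and $2^{30}$ further letters that are erased with
probability $2^{-20}$ and otherwise arrive intact. Measure in bits. The first
group gives $E_0(2)/2\ge15>h_1=14$, and the second gives $E_0(1)>19=h_2$.

Now let $G$ pass the first group and erase the second. For every $q$,
\[
I(q,G)+\tfrac34D(G\|P|q)\le16<16.5=h(\tfrac32).
\]
The margin is thus at most $-\frac12$ bit, and mean-square stabilization is
impossible for $k\ge3$. The two integer constraints need different inputs,
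and a design must satisfy both during the same stretch of bad luck.

\subsection{No knowledge of the channel}

Write $\cS/m=\{(P,\eta/m):(P,\eta)\in\cS\}$.

\begin{theorem}\label{thm:universal}
For either plant and every specification,
\begin{equation}\label{eqn:universal}
\Gamma(\cS/m)\ge\inf_{(P,\eta)\in\cS}\Gamma(\{(P,\eta)\}).
\end{equation}
Consequently there is one design for $\frac1k$-fortification, depending only
on the plant, the alphabets and $k$, with the following property. Whenever
some design that knows $P$ is $\eta$-stable over $P$ with
$\frac1{k'}$-fortification, $k<k'\le\infty$, this design is $(\eta/m)$-stable
over $P$. Its constant $K$ does not depend on $P$ or $\eta$.
\end{theorem}
{\em Proof:} Let $c$ be any number below the right side of
(\ref{eqn:universal}). Fix $h\in\cH$ and $G$, and define the shortfall
\[
\Phi(q)=\max_j\frac{h_j+c-I(q,G)}{j}.
\]
It is continuous and convex. The bracket in (\ref{eqn:margin}) is at least
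$c$ for all $j$ exactly when $D(G\|P|q)\ge\eta\Phi(q)$. So each
$(P,\eta)\in\cS$ has its own $\tilde q$ satisfying this inequality. We need
one $q$ with $D(G\|P|q)\ge\eta\Phi(q)/m$ for all pairs.

If $\Phi(q)\le0$ somewhere, that $q$ will do. Otherwise, for each letter $a$,
let $q^a$ maximize $q(a)/\Phi(q)$, and let $w_a$ be the maximum. Put
\[
S=\sum_a\frac1{\Phi(q^a)},\qquad q=\frac1S\sum_a\frac{q^a}{\Phi(q^a)} .
\]
Convexity gives $\Phi(q)\le m/S$. For every letter and every $\tilde q$, we
therefore have
\[
q(a)\ge\frac{w_a}{S}\ge\frac{\Phi(q)}{m}\cdot\frac{\tilde q(a)}{\Phi(\tilde q)} .
\]
Multiply by $D(G(\cdot|a)\|P(\cdot|a))$ and sum over $a$, using the
$\tilde q$ that belongs to $(P,\eta)$. This gives
$D(G\|P|q)\ge\eta\Phi(q)/m$, and proves (\ref{eqn:universal}).

For the consequence, let $\cS$ contain every pair that some tailor-made
design attains with $k'>k$. If there are none, there is nothing to prove. By
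Theorem~\ref{thm:main}b, each pair has margin at least $-(\ln2)/(k+1)$. Thus
$\Gamma(\cS/m)+r>0$, and Theorem~\ref{thm:main}a applies. \hfill$\Box$

\subsection{The divisor and the noiseless bits are both needed}

In this subsection the plant is scalar, with $A=\lambda>1$ and $B=C=1$.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[a.] For every $m\ge2$ and $0<m'<m$, there are $\lambda$, $\eta$, and
$m$ channels with $m$ inputs such that the following holds. Each channel
alone permits $\eta$-stability for every finite $k$. For all large $k$, no
design is $(\eta/m')$-stable over all of them.
\item[b.] There are two binary-input channels such that the following holds
for $1<\lambda<2$. Each alone permits a bounded state without fortification.
With any fortification, one design keeps the state bounded almost surely over
both. Without fortification, no design is $\eta$-stable over both if
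$\lambda^\eta>2$.
\end{itemize}
\end{theorem}
{\em Proof:} (a) Under $P_i$, input $i$ produces a fair bit and every other
input produces $0$. Giving input $i$ probability $p<1$ in
(\ref{eqn:gallager}) yields
\[
E_0(\eta)\ge-\ln\Big[\big(1-p+p\,2^{-\frac1{1+\eta}}\big)^{1+\eta}
+\tfrac12p^{1+\eta}\Big]\longrightarrow p\ln2\qquad(\eta\to\infty).
\]
So $E_0(\eta)>(m'/m)\ln2$ for some $\eta$. Put $\ln\lambda=E_0(\eta)/\eta$.
Each channel alone has margin $0$ by Corollary~\ref{cor:known}, so
Theorem~\ref{thm:main}a applies for every $k$.

For the joint specification, let $G$ always output $0$. Then $I(q,G)=0$ and
$\min_iD(G\|P_i|q)=\min_iq(i)\ln2\le(\ln2)/m$. The margin is at most
$[(m'/m)\ln2-E_0(\eta)]/\eta<0$, so Theorem~\ref{thm:main}b applies for large $k$.

(b) The output is a pair of bits. Under $P_1$ the first is the input and the
second is a fair coin. Under $P_2$ the roles are exchanged. If the channel is
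known, sending the sign of $Y_t$ turns a bound $\Delta$ on the state into
$\lambda(\Delta+\Omega)/2+\Omega$. These bounds stay finite because
$\lambda<2$. With fortification, Theorem~\ref{thm:universal} then gives one
design with $\|X_t\|_\eta\le K\Omega$ for all $\eta$ over both channels.
Hence $|X_t|\le K\Omega$ almost surely.

Without fortification, fix the design's random seeds. Compare two runs with
$W_0=\pm\Omega$ and no other noise. Define one output sequence recursively by
$b_t=(a_t^+,a_t^-)$, where $a_t^\pm$ is the input sent in each run after the
outputs $b_0,\dots,b_{t-1}$. Its first $t$ terms have probability $2^{-t}$ in
the plus run over $P_1$, and also in the minus run over $P_2$. Along this
sequence the controls agree, so the states at time $t$ differ by
$2\Omega\lambda^{t-1}$. The two $\eta$-th moments therefore sum to at least
$2^{-t}(\Omega\lambda^{t-1})^\eta$. This remains true after averaging over
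the seeds, and it is unbounded if $\lambda^\eta>2$. \hfill$\Box$

\section{Conclusion}\label{sec:conclusion}

A slow noiseless link lets a control loop use a memoryless channel without
having a model of it. The moments that can then be bounded are described by
the game (\ref{eqn:margin}), for linear and nonlinear plants alike. Given
slightly more noiseless bits than a tailor-made design uses, complete
ignorance of the channel divides the moment by at most the number of input
letters. For binary inputs the factor is two, whatever the output alphabet
and the dimension of the plant.

The boundary case $\Gamma(\cS)+r=0$ is not decided here. The design uses long
epochs, so the constant $K$ is large, and no claim is made about average cost
or computation. Channels with memory or infinite alphabets are not covered.
Without fortification, Theorem~\ref{thm:main}b remains an outer bound, but
Theorem~\ref{thm:sharp}b shows that it can be far from tight.

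\end{document}
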